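# Overcomplete Winner-Take-All bottlenecks enforce symbolic representations up to a sharp width and then lose them in steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A winner-take-all (WTA) bottleneck that solves enough linear tasks exactly is known to recover categorical latent factors if each head has one neuron per category. Whether wider heads are also forced to be symbolic was left open. In this article, we answer the question for a fixed number of factors with $q\to\infty$ categories each and one head of width $q^\alpha$ per factor. For $\alpha<3/2$, every solution is symbolic on almost all inputs that it solves. This needs only $O(\log q)$ random tasks and tolerates any normalized readout error below $1/\sqrt2$. The exponent, the tolerance and the order of the number of tasks are all optimal. For wider heads we find infinitely many transitions. If $1\le\alpha<2$, each neuron of an exact solution of a full-rank task set stands for at most $\lfloor 1/(2-\alpha)\rfloor$ features, and this number is attained. From $\alpha=2$ on, no constant bound holds. We assume nothing about the encoder or the learned weights.

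## 1 Introduction

Gutheil, Hitzginger and Legenstein [1] proved that competition between neurons can by itself produce symbols. Their network has $m$ WTA heads and a linear readout, and its input is generated by $m$ latent variables with $q$ categories each. If every head has exactly $q$ neurons and the network exactly solves a task set of rank $mq$, then the heads reproduce the latents up to permutation.

The number of categories is rarely known, so in practice heads are made wider. The experiments in [1] show that wider heads often still become symbolic. They also show a failure mode, in which a neuron stands for two categories and a second head resolves the ambiguity. The authors ask for conditions under which wide heads yield symbolic representations.

Their proof uses the fact that every combination of winners occurs. With heads of width $q^\alpha$, $\alpha>1$, only a polynomially small fraction of the combinations needs to occur. Moreover, the readout vectors of different heads may be arbitrarily large and cancel each other.

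In this article, we determine how much structure survives. We ask for the smallest $r$ such that, in every solution, each neuron can be labelled with $r$ features and the features of almost every input can be read off from the labels of its winners, one per winner. For exact solutions of a full-rank task set, the answer is a staircase.

| Width exponent $\alpha$ | $[1,\frac32)$ | $[\frac32,\frac53)$ | $[\frac53,\frac74)$ | $[2-\frac1r,\,2-\frac1{r+1})$ | $\ge2$ |
|---|---|---|---|---|---|
| Features per neuron | $1$ | $2$ | $3$ | $r$ | unbounded |

Symbols are thus enforced even when the bottleneck is overcomplete by a factor of nearly $\sqrt q$. On this first step we also replace $mq$ exactly solved tasks by $O(\log q)$ approximately solved ones, and we allow real-valued activations. The codes that attain the later steps use the mechanism observed in [1].

## 2 Related work

**Disentangled representations through multi-task learning.** Multi-task learning can make latent factors linearly decodable [2, 3]. The theorem of [1], which is the closest to ours, strengthens this to recovery by single neurons at matched width and zero error. It holds for every $q\ge2$ and every input. Our results are asymptotic in $q$ and allow a vanishing fraction of exceptions. Section 5.3 shows that exceptions are unavoidable.

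**Identifiability of sparse dictionaries.** Garfinkle and Hillar [4] prove recovery guarantees for learned dictionaries of overestimated size. At sparsity two or more, their size condition allows less than twice the true size. Peng, Kleinberg and Garg [5] and Nelson, Karaletsos and Locatello [6] prove recovery for sparse autoencoders whose *learned* dictionary satisfies a restricted isometry condition. All three need many different coefficient vectors on each support, so that the data reveal the subspace spanned by that support. Categorical data provide one point per support, and we place no condition on the learned vectors. Polysemantic neurons are usually attributed to a shortage of neurons [7]. Here it is a surplus that makes them possible.

**Locally decodable codes.** The readout recovers a feature from a few of many stored vectors, as the decoder of a locally decodable code does. We borrow three ideas from that area: random sampling of stored symbols [8], isoperimetry for two-query codes [9], and the passage from single symbols to large collections of them, as in Kikuchi graphs [10, 11]. To obtain exact constants in the presence of error, we replace isoperimetry by the I-MMSE identity [12]. The partition in Lemma 1 is a variant of the Dilworth truncation of a submodular function.

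## 3 Problem formulation

Throughout, $m\ge2$ is fixed, $q\to\infty$, and logarithms are natural.

**Latent features:** The latent vector $z$ is uniform on $[q]^m$. A *feature* is a pair $(i,a)\in[m]\times[q]$. The features of $z$ are $F(z)=\{(i,z_i):i\in[m]\}$.

**WTA encoder and readout layer:** A *code of width $k$* assigns winners $h=(h_1,\dots,h_m)\in[k]^m$ to each $z$. The assignment may be random, which covers any observation map, any encoder network and any confounding variables. Neuron $c$ of head $j$ has an arbitrary readout vector $u_j(c)\in\mathbb R^n$.

**Definition of linear tasks:** A set of $n$ tasks is a matrix $W\in\mathbb R^{n\times mq}$ with columns $w_f$. The target logits are $w(z)=\sum_{f\in F(z)}w_f$. A pair $(z,h)$ is *$\varepsilon$-solved* if
$$\Big\|\sum_{j}u_j(h_j)-w(z)\Big\|\le\varepsilon .$$
It is *weakly $\varepsilon$-solved* if $\|\sum_j g_ju_j(h_j)-w(z)\|\le\varepsilon$ for some real activations $g_j$, which may depend on the pair. The optimal predictors of [1] are the case $\varepsilon=0$.

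*Random tasks* are given by $W=n^{-1/2}(\xi_{\tau f})$, where the $\xi_{\tau f}$ are independent draws from a fixed law with mean $0$ and variance $1$. Then $\varepsilon^2$ is the mean squared logit error per task, in units of the variance of one weight. The Dirichlet tasks of [1] have this form after rescaling. Their weights are independent logistic variables plus constants, and the constants can be absorbed into the readout of one head.

**Symbolic representations:** An *$r$-labelling* gives each neuron a set $L_j(c)$ of $r$ features. It *explains* $(z,h)$ if there is a permutation $\pi$ of $[m]$ such that
$$(\pi(j),z_{\pi(j)})\in L_j(h_j)\quad\text{for all }j.$$
The permutation may depend on the pair, since wide heads can exchange roles from one input to the next. For $r=1$, the labels of the winners are exactly $F(z)$. A feature is then present if and only if a neuron with that label is active, which is the definition of a symbolic representation in [1].

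## 4 Theoretical Results

Our first result concerns the symbolic regime. It is proved in Appendix A.2.

**Theorem 1.** *Fix $1\le\alpha<3/2$, $0\le\varepsilon<1/\sqrt2$, and the law of the task weights. There are $C,\theta>0$ such that, for $n\ge C\log q$ random tasks, the following holds with probability $1-o(1)$ over $W$. Every code of width at most $q^\alpha$ has a $1$-labelling with*
$$P\big((z,h)\text{ is weakly $\varepsilon$-solved but not explained}\big)\le q^{-\theta}.$$

The code may depend on $W$, and it need not solve most inputs. We note three consequences.

- If the expected squared readout error is $\Delta$, then Markov's inequality bounds the unexplained fraction by $\Delta/\varepsilon^2+q^{-\theta}$.
- On explained pairs, every new linear task $W'$ is solved exactly by giving each neuron the column of $W'$ that belongs to its label.
- The theorem covers a TopK autoencoder that selects $m$ of $q^\alpha$ neurons to reconstruct the data $w(z)$. List its winners in random order and regard the positions as heads. The labelling defined in Appendix A.1 is then the same in every position.

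For wider heads we use a deterministic condition on the tasks. Call $W$ an *$(s,\delta)$-isometry* if $(1-\delta)\|v\|^2\le\|Wv\|^2\le(1+\delta)\|v\|^2$ for every $v$ with at most $s$ nonzero entries. The next theorem is proved in Appendix A.3.

**Theorem 2.** *Fix $1\le\alpha<2$, $0\le\varepsilon<1$ and an integer $r\ge1$ with*
$$(r+1)(2-\alpha)(1-\varepsilon^2)>1 .$$
*There are $\delta,\theta>0$ such that the following holds for all large $q$. If $W$ is a $(q^{\alpha-1}\log^6q,\delta)$-isometry, then every code of width at most $q^\alpha$ has an $r$-labelling with*
$$P\big((z,h)\text{ is $\varepsilon$-solved but not explained}\big)\le q^{-\theta}.$$

Gaussian or logistic random tasks satisfy the hypothesis with high probability once $n\ge q^{\alpha-1}(\log q)^{O(1)}$ [13]. Both theorems extend to dependent latents with $P(z)\le q^{-m+\theta/2}$, with $\theta/2$ in place of $\theta$.

The following converse is proved in Section 5.1.

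**Theorem 3.** *For every integer $R\ge2$ there is a deterministic encoder of width $O(q^{2-1/R})$ with two properties. For every $W$, some readout solves all inputs exactly. Every $r$-labelling explains at most a fraction $r/R+o(1)$ of the inputs.*

Together, Theorems 2 and 3 give the staircase in the setting of [1].

**Corollary.** *Let $1\le\alpha<2$. Consider codes of width $O(q^\alpha)$ that exactly solve a task matrix of full column rank. The least $r$ for which all such codes have an $r$-labelling explaining a fraction $1-o(1)$ of the inputs is $\lfloor1/(2-\alpha)\rfloor$. At width $q^2$, no constant $r$ has this property.*

*Proof.* Multiplying targets and readout vectors by a left inverse of $W$ reduces to $W=I$ and $\varepsilon=0$. For $r=\lfloor1/(2-\alpha)\rfloor$, Theorem 2 applies with an exponent slightly above $\alpha$. If $r\ge2$, then $2-1/r\le\alpha$, and Theorem 3 with $R=r$ rules out $r-1$. At width $q^2$, Theorem 3 applies with every $R$. ∎

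The proofs of Theorems 1 and 2 each have two steps. The first shows that every head nearly determines a factor of its own. This leaves each head only about $q^{\alpha-1}$ states per category with which to help the others. The second step bounds the ambiguity that this much help can resolve.

## 5 Constructions

### 5.1 Ambiguous neurons in wide heads

*Proof of Theorem 3.* Put $D=\lceil q^{1/R}\rceil$ and divide $[q]$ into blocks of sizes between $D$ and $2D$. For each block $B$, choose a map $\tau_B:[q]\to B^{R-1}$ whose fibres differ in size by at most one. Given $z$, let $B$ be the block containing $z_1$.

- Head 1 outputs the *multiset* formed by $z_1$ and the entries of $\tau_B(z_2)$. Its readout is the sum of $w_{(1,a)}$ over that multiset.
- Head 2 outputs $(B,z_2)$. Its readout is $w_{(2,z_2)}$ minus the sum of $w_{(1,a)}$ over the entries of $\tau_B(z_2)$.
- Each further head $j$ outputs $z_j$, with readout $w_{(j,z_j)}$.

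The readouts add up to $w(z)$. The first two heads need at most $(q/D)(2D)^R$ and $q^2/D$ neurons, and both numbers are $O(q^{2-1/R})$.

Since $|B|^{R-1}=o(q)$, the law of $(z_1,\tau_B(z_2))$ given $B$ is within total variation distance $o(1)$ of the uniform law on $B^R$. Under the uniform law, the entries are distinct with probability at least $1-R^2/D$, and $z_1$ is then equally likely to be any member of the multiset. Hence $(1,z_1)\in L_1(h_1)$ with probability at most $r/R+R^2/D+o(1)$. Given $B$, every other head is independent of $z_1$, so its label set contains $(1,z_1)$ with probability at most $r/D$. ∎

### 5.2 Number of tasks and readout error

Fix $\varepsilon>0$ and take $n=\lfloor c\log q\rfloor$ random tasks. By the law of large numbers, with high probability $\|w(z)\|^2\le2m$ for all but $o(1)$ of the inputs. For small $c$, this ball has an $\varepsilon$-net of size $(1+2\sqrt{2m}/\varepsilon)^n\le\sqrt q$. Let head 1 output the nearest net point, and let the other heads be constant with readout zero. Almost all inputs are solved, but any labelling reaches only $O(\sqrt q)$ features. So the order $\log q$ in Theorem 1 is necessary.

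Next, pair up the categories of factor 1 and give each pair one neuron, whose readout is the average of the two columns (a similar example appears in [4]). Encode the other factors directly. As $n\to\infty$, the error tends to $1/\sqrt2$ on almost all inputs, while a $1$-labelling explains at most $1/2+o(1)$ of them. So the tolerance cannot exceed $1/\sqrt2$.

### 5.3 Spare heads and exceptional inputs

The number of heads matters. Add a head $m+1$ to the code of Section 5.1, let it output $\tau_B(z_2)$ and perform the subtraction, and let head 2 output only $z_2$. Now $R$ and $D$ can be constants, so the width is $O(q)$. Some winner carries the label $(1,z_1)$ with probability at most $r/R+(R^2+mr)/D+o(1)$, which can be made arbitrarily small.

Exceptional inputs occur already at width $q+2$. Start from the matched code and add neurons $*$ and $**$ to heads 1 and 2. Take three inputs without common features, and reassign their first two winners to $(*,*)$, $(*,**)$ and $(**,*)$. The three resulting linear equations for the new readout vectors are solvable. Neuron $*$ of head 1 wins on two inputs with no common feature, so no $1$-labelling explains both.

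## 6 Discussion

We have shown that a WTA bottleneck can overestimate the number of categories by a polynomial factor and still be forced to form symbols. Beyond width $q^{3/2}$, the guarantee weakens by one feature at each of the widths $q^{2-1/r}$. In contrast, a single spare head removes the guarantee at linear width. As far as identifiability is concerned, spare neurons are therefore much safer than spare heads.

Our results describe the set of solutions, and they do not say which solution training finds. They are asymptotic, with constants that we have not made explicit, so they make no quantitative prediction for the small heads simulated in [1]. For $3/2\le\alpha<2$, it remains open whether $O(\log q)$ tasks suffice and whether real-valued activations change the staircase.

## A Technical appendices

### A.1 Definitions and lemmas used in both proofs

Both theorems are proved by contradiction. We therefore consider a sequence of task matrices and codes of width $k\le q^\alpha$, where $1\le\alpha<2$ and $q\to\infty$, and we pass to subsequences freely. "Solved" means weakly $\varepsilon$-solved for Theorem 1 and $\varepsilon$-solved for Theorem 2.

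**Admissible and aligned laws.** An event is *large* if its probability is $q^{-o(1)}$. A law of $(z,h)$ is *admissible* if it is supported on solved pairs and $\max_zP(z)\le q^{-m+o(1)}$. It is *aligned* if there are a permutation $\pi$ and maps $\varphi_j:[k]\to\{\pi(j)\}\times[q]$ such that $\varphi_j(h_j)\in F(z)$ for all $j$, with probability one. Conditioning on a large event preserves both properties. We say that a law *can be aligned* if it becomes aligned after such a conditioning.

**Exponents.** After conditioning an admissible law on a large event, every tuple $X$ of the variables $z_1,\dots,z_m,h_1,\dots,h_m$ has an *exponent* $d(X)$. This means that $X$ takes at most $q^{d(X)+o(1)}$ values, each with probability at most $q^{-d(X)+o(1)}$.

To see this, note that each tuple has at most $q^{3m}$ values. Discard the outcomes at which the value of some tuple has probability below $q^{-3m-1}$. Their total mass is $O(1/q)$. Classify the remaining outcomes by the integers $b_X=\lfloor-\log_2P(X)\rfloor$, where $P(X)$ is the probability of the observed value. There are $(\log q)^{O(1)}$ classes, and we condition on the most likely one. Now $X$ has at most $2^{b_X+1}$ values, each of probability at most $2^{-b_X}(\log q)^{O(1)}$. Let $d(X)$ be a subsequential limit of $b_X/\log_2q$.

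Further conditioning on large events leaves the exponents unchanged. The Shannon entropy of $X$ is $(d(X)+o(1))\log q$, so $d$ satisfies the Shannon inequalities. We have $d(h_j)\le\alpha$ and $d(z_I)=|I|$ for $I\subseteq[m]$.

We say that $X$ *determines* factor $i$ if $d(X,z_i)=d(X)$. A tuple determines at most $d(X)$ factors, and it determines every factor that one of its subtuples determines. If $X$ determines $i$, the best guess of $z_i$ from $X$ succeeds with probability
$$\sum_x\max_aP(x,a)\ \ge\ \sum_{x,a}\frac{P(x,a)^2}{P(x)}\ \ge\ q^{d(X)-d(X,z_i)-o(1)}=q^{-o(1)}.$$
Conditioning on a successful guess, one head at a time, gives:

> (∗) If the $m$ heads determine $m$ distinct factors, one each, then the law can be aligned.

**Spread features.** Let $f$ be a random feature. Let $X_p\in\Omega_p$ be random variables, where $p$ ranges over an index set of bounded size and $|\Omega_p|\le q^{O(1)}$. We call $(f,X)$ *$(\lambda,\kappa)$-spread* if, for every set $\mathcal A$ of indices, including the empty set,
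$$\max_{b,x}P(f=b,\,X_{\mathcal A}=x)\prod_{p\in\mathcal A}\frac{|\Omega_p|}{q^\lambda}\le q^{-\kappa+o(1)}. \tag{1}$$

**Lemma 1.** *Consider an admissible law with exponents, a set $J$ of heads, and $0\le\lambda<1$. There is a partition $\mathcal P$ of $J$ with the following properties.*

*(a) Each part $P$ satisfies $d(h_P)\le\lambda+|P|(\alpha-\lambda)$.*

*(b) If no $h_P$ determines factor $i$, then $\big((i,z_i),(h_P)_{P\in\mathcal P}\big)$ is $(\lambda,\kappa)$-spread for some $\kappa>\lambda$, where $\Omega_P$ is the support of $h_P$.*

*Proof.* Put $\beta(P)=\max\{d(h_P)-\lambda,0\}$. Among the partitions that minimize $\sum_P\beta(P)$, choose one with the fewest parts. Splitting a part into singletons cannot decrease the sum, so $\beta(P)\le|P|(\alpha-\lambda)$. This proves (a).

For (b), it suffices to show that for every $\mathcal A\subseteq\mathcal P$,
$$d(z_i,h_{\cup\mathcal A})-\sum_{P\in\mathcal A}\beta(P)>\lambda .$$
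If the sum is zero, the left side is at least $1$. If $\mathcal A=\{P\}$ and $\beta(P)>0$, the inequality says that $h_P$ does not determine $i$. If $|\mathcal A|\ge2$, merging the parts in $\mathcal A$ strictly increases the objective. Hence $\beta(\cup\mathcal A)>\sum_{P\in\mathcal A}\beta(P)\ge0$, and so $d(h_{\cup\mathcal A})-\lambda>\sum_{P\in\mathcal A}\beta(P)$. ∎

The next lemma says that a spread feature is hard to guess when each $X_p$ is hidden among decoys.

**Lemma 2.** *Let $(f,X)$ be $(\lambda,\kappa)$-spread, and let $\ell=\lceil q^\lambda\rceil$. Independently for each $p$, form a list $M_p$ by inserting $X_p$ at a uniform position among $\ell$ independent uniform elements of $\Omega_p$. Write $M=(M_p)_p$. There is an event $\mathcal G$ of probability $1-o(1)$, determined by $(f,M)$, such that*
$$P\big(\mathcal G,\ f\in\Gamma(M)\big)\le Kq^{-\kappa+o(1)},$$
*uniformly over all maps $\Gamma$ whose values are sets of at most $K$ features.*

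*Proof.* Let $Q$ be the uniform law on tuples of lists, and put $\Lambda(b,\omega)=P(f=b,M=\omega)/Q(\omega)$. Let $(f',X')$ be an independent copy of $(f,X)$, and let $\#(x,\omega_p)$ count the occurrences of $x$ in $\omega_p$. Then
$$\Lambda(b,\omega)=E\Big[1_{f'=b}\prod_p\frac{|\Omega_p|\,\#(X'_p,\omega_p)}{\ell+1}\Big].$$
Given $(f,X)$ and $(f',X')$, the counts $\#(X_p',M_p)$ are independent with means $1_{X'_p=X_p}+\ell/|\Omega_p|$. Therefore
$$E\Lambda(f,M)\le E\Big[1_{f'=f}\prod_p\Big(1+1_{X'_p=X_p}\frac{|\Omega_p|}{\ell}\Big)\Big]\le q^{-\kappa+o(1)},$$
where we expanded the product and used (1).

Let $\mathcal G$ be the event that $\Lambda(f,M)$ is at most $\log q$ times its mean. By Markov's inequality, $P(\mathcal G)=1-o(1)$. Summing $Q(\omega)\Lambda(b,\omega)$ over the pairs in $\mathcal G$ with $b\in\Gamma(\omega)$ gives the claim. ∎

**The labelling.** Let $\nu$ be the original law of $(z,h)$ restricted to solved pairs, without normalization. The *canonical $r$-labelling* takes for $L_j(c)$ the $r$ features $f$ with the largest values of $\nu(h_j=c,\ f\in F(z))$. Ties are broken by a fixed order.

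**Lemma 3.** *Suppose that every admissible law can be aligned. Suppose also that the solved pairs not explained by the canonical $r$-labelling form a large event. Then, after renumbering the heads, there are coupled random pairs $(z^s,h^s)$, $s=0,\dots,r$, such that:*

- *each has an admissible, aligned law, with maps $\varphi^s_j$;*
- *all have the same winner $c$ in head 1;*
- *the features $f_s(c)=\varphi_1^s(c)$ are distinct.*

*Proof.* Condition $\nu$ on being unexplained, and align the resulting law. On each remaining pair, some head $j$ has $\varphi_j(h_j)\notin L_j(h_j)$. Fix the most likely such $j$ and call it head 1. We obtain a set $\mathcal E$ of pairs with $\nu(\mathcal E)=q^{-o(1)}$ on which $\varphi_1(h_1)\in F(z)\setminus L_1(h_1)$.

Draw $(z^0,h^0)$ from $\nu(\cdot\mid\mathcal E)$ and put $c=h^0_1$. Let $f_0(c)=\varphi_1(c)$, and let $f_1(c),\dots,f_r(c)$ enumerate $L_1(c)$. These features are distinct. By the choice of $L_1(c)$,
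$$\nu\big(h_1=c,\ f_s(c)\in F(z)\big)\ge\nu\big(h_1=c,\ f_0(c)\in F(z)\big)\ge\nu(\mathcal E,\ h_1=c).$$
For $s\ge1$, draw $(z^s,h^s)$ from $\nu(\cdot\mid h_1=c,\ f_s(c)\in F(z))$. By the last display, its marginal law is at most $\nu/\nu(\mathcal E)$, so it is admissible.

Now condition the joint law on large events, for one $s$ after another. In this way we make each marginal aligned and make the factor to which $f_s(c)$ belongs constant. Both $f_s(c)$ and $\varphi^s_1(c)$ are then features of $z^s$. If they belonged to different factors, this pair of features would take $q^{2-o(1)}$ values by admissibility. That is impossible, since $c$ takes at most $q^\alpha$ values. Hence $f_s(c)=\varphi_1^s(c)$. ∎

### A.2 Proof of Theorem 1

We use two classical results.

- *Talagrand's inequality* [14]. A convex $1$-Lipschitz function of independent variables in $[-K,K]$ deviates from its median by at least $t$ with probability at most $4e^{-t^2/(16K^2)}$.
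- *Warren's bound* [15], in the form that allows zeros. If $s\ge v$, then $s$ real polynomials of degree at most $D$ in $v$ variables have at most $(8eDs/v)^v$ sign patterns in $\{-,0,+\}^s$.

Call a family of pairs $(z^t,h^t)$, $t\in[T]$, *separated* if each $z^t$ has a feature $f_t$ that belongs to no other member. Necessarily $T\le mq$.

**Lemma 4.** *Fix $0<\zeta<1-\varepsilon^2$. For $n\ge C\log q$ random tasks, with $C$ large enough, the following holds with probability $1-o(1)$. In every code of width at most $q^2$, every separated family of $T\ge1$ weakly $\varepsilon$-solved pairs uses more than $\zeta T$ distinct neurons, counted over all heads.*

*Proof.* Fix $\varepsilon<\varepsilon'<\sqrt{1-\zeta}$. Let $\Xi\in\mathbb R^N$ have independent entries with the law of $\xi$, and let $V$ be an affine subspace of dimension at most $\zeta N$. We first show that
$$P\big(\operatorname{dist}(\Xi,V)\le\varepsilon'\sqrt N\big)\le C_0e^{-c_0N}, \tag{2}$$
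by the truncation argument of [16].

Choose $\eta>0$ with $(1-\eta)(1-2\eta-\zeta)>\varepsilon'^2$. Choose $K$ with $P(|\xi|>K)\le\eta$ and $\operatorname{Var}(\xi\mid|\xi|\le K)\ge1-\eta$. Except with exponentially small probability, at least $(1-2\eta)N$ coordinates lie in $[-K,K]$. Condition on the set of these coordinates and project onto them, which cannot increase the distance. The expected squared distance is then at least $(1-\eta)(1-2\eta-\zeta)N$. Talagrand's inequality gives (2).

Now fix a separated family that uses at most $\zeta T$ neurons. There are $q^{O(T)}$ choices of such a family and its features $f_t$. Let $\Theta\in\mathbb R^{T\times n}$ have rows $w(z^t)$. For activations $g\in\mathbb R^{T\times m}$, let $A(g)$ be the matrix with one row per pair and one column per neuron used, whose row $t$ has entry $g_{tj}$ at the winner of head $j$ and zeros elsewhere. Let $\Pi(g)$ be the orthogonal projection onto its column space. If some readout weakly solves the family, then
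$$\|(I-\Pi(g))\Theta\|_F\le\varepsilon\sqrt T\quad\text{for some }g. \tag{3}$$

We next reduce to finitely many $g$. There are at most $2^T$ choices for a set of columns that forms a basis of the column space. For each choice, the entries of $\Pi(g)$ are ratios $p_{ab}(g)/p_0(g)\in[-1,1]$ of polynomials of degree at most $2T$, where $p_0>0$ is the Gram determinant. The signs of $p_{ab}-iq^{-5}p_0$, for integers $|i|\le q^5$, determine these entries up to $q^{-5}$. By Warren's bound, there are $q^{O(T)}$ sign patterns. So there is a set of $q^{O(T)}$ projections of rank at most $\zeta T$, independent of $W$, that approximates every $\Pi(g)$ within $mq^{-4}$ in operator norm.

With probability $1-o(1)$ we have $\|W\|_F\le q$, and then $\|\Theta\|_F\le mq^{3/2}$ for all families. In that case (3) implies $\|(I-\Pi)\Theta\|_F\le\varepsilon'\sqrt T$ for some $\Pi$ in the finite set.

Write $\sqrt n\,\Theta=\Xi+B$ with $\Xi_{t\tau}=\xi_{\tau f_t}$. Since the family is separated, the entries of $\Xi$ are independent of each other and of $B$. Given $B$, the norm $\|(I-\Pi)(\Xi+B)\|_F$ is the distance from $\Xi\in\mathbb R^{Tn}$ to an affine subspace of dimension at most $\zeta Tn$. By (2), the remaining failure probability is at most $\sum_{T\ge1}q^{O(T)}e^{-c_0nT}=o(1)$. ∎

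*Proof of Theorem 1.* Choose $1/2<\zeta<1-\varepsilon^2$. It suffices to prove the conclusion, for some $\theta>0$ and all large $q$, for every $W$ with the property in Lemma 4. If this fails, there is a sequence of such matrices and of codes for which the solved pairs not explained by the canonical $1$-labelling form a large event.

*Step 1: every admissible law can be aligned.* Pass to a law with exponents. Apply Lemma 1 to all heads, with $2\alpha-2<\lambda<1$.

Suppose that no part determines factor $i$, and form the lists $M_P$ of Lemma 2. Let $\Gamma(M)$ consist of the features $(i,z_i)$ of those solved pairs that satisfy $h_P\in M_P$ for all $P$. Choosing one such pair per feature gives a separated family on at most $m(\ell+1)$ neurons. By Lemma 4, $|\Gamma(M)|=O(q^\lambda)$. The true feature always lies in $\Gamma(M)$, so Lemma 2 gives $1-o(1)\le q^{\lambda-\kappa+o(1)}$. This is a contradiction.

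Hence each of the $m$ factors is determined by some part. A singleton determines at most one factor. Since $2\alpha-\lambda<2$ and $\alpha-\lambda<1$, a part with $|P|\ge2$ satisfies
$$d(h_P)\le(2\alpha-\lambda)+(|P|-2)(\alpha-\lambda)<|P|,$$
so it determines at most $|P|-1$ factors. By counting, all parts are singletons and they determine distinct factors. Now apply (∗).

*Step 2: neurons cannot have two meanings.* Lemma 3 gives two coupled pairs with laws $P_0,P_1$, a common winner $c$ with law $p$, and features $f_0(c)\ne f_1(c)$. Let $i_s$ be the factor of $f_s$.

Independently for $s=0,1$, build a random family $\mathcal F_s$ as follows. Choose uniform values $y^s$ for the $m-1$ factors other than $i_s$. For each $z$ that extends $y^s$ and has $P_s(z)>0$, include one pair $(z,h)$, with $h$ drawn from $P_s(\cdot\mid z)$.

By admissibility, a given neuron $c$ of head 1 occurs in $\mathcal F_s$ with probability
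$$q^{-(m-1)}\sum_{z:\,P_s(z)>0}\frac{P_s(z,\,h_1=c)}{P_s(z)}\ \ge\ q^{1-o(1)}p(c).$$
So the number $U$ of neurons of head 1 that occur in both families satisfies
$$EU\ge q^{2-o(1)}\sum_cp(c)^2\ge q^{2-\alpha-o(1)}.$$

A neuron $c'$ of a head $j\ge2$ can occur in $\mathcal F_s$ only if $\varphi_j^s(c')$ is a feature of $y^s$, which has probability $1/q$. So the number $V$ of neurons of the other heads that occur in either family satisfies $EV\le2mq^{\alpha-1}$. Some outcome therefore has
$$\frac{U}{V+1}\ge\frac{EU}{EV+1}\ge q^{3-2\alpha-o(1)}\longrightarrow\infty .$$

Fix this outcome. Each $f_s$ is injective on the $U$ common neurons, so every feature lies in at most two of the sets $\{f_0(c),f_1(c)\}$. Discard the at most $4m$ sets that contain a feature of $y^0$ or $y^1$. From the rest, choose greedily $U'\ge(U-4m)/3$ disjoint sets. The corresponding $2U'$ pairs form a separated family. They use at most $U'+V=(\frac12+o(1))\,2U'$ neurons. This contradicts Lemma 4, because $\zeta>1/2$. ∎

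### A.3 Proof of Theorem 2

The following lemma is the source of the staircase. It assumes that one readout vector can be completed to $R$ different features. We add up many such vectors, subtract decoy completions, and observe the result in Gaussian noise. Each possible meaning of each summand then contributes its own direction of estimation error, while the entropy of the sum limits the total error.

**Lemma 5.** *Fix $\alpha\ge1$, $0\le\lambda<\min\{\kappa,1\}$, $\sigma>0$ and $R\in\mathbb N$. Let $W$ be a $(q^\lambda\log^6q,\,o(1))$-isometry. Let $c$ be a random variable with at most $q^\alpha$ values. For $s\in[R]$, let $(f^s,X^s)$ be $(\lambda,\kappa)$-spread and jointly distributed with $c$, with $f^1,\dots,f^R$ distinct with probability $1-o(1)$. For arbitrary maps $u,v^s_p$ into $\mathbb R^n$, put*
$$x^s=u(c)+\sum_pv^s_p(X^s_p).$$
*Suppose that, with probability one, $\|x^s\|$ lies between two positive constants and $\langle x^s,w_{f^s}\rangle^2\ge(\sigma-o(1))\|x^s\|^2$. Then*
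$$R\,\sigma\,(\kappa-\lambda)\le\alpha-\lambda .$$

*Proof.* Put $\ell=\lceil q^\lambda\rceil$ and $N=\ell\lceil\log q\rceil$. Take $N$ independent copies of the whole system, indexed by $t$. For each $s$ and $p$, independently draw $\ell$ uniform decoys $\omega^s_{p,1},\dots,\omega^s_{p,\ell}\in\Omega^s_p$. Define
$$S=\sum_{t=1}^Nu(c_t)-\sum_{s,p}\sum_{e=1}^{\ell}v_p^s(\omega^s_{p,e}).$$
This vector is a function of the multiset of the $c_t$ and of the decoys. Its Shannon entropy therefore satisfies
$$H(S)\le\log\binom{\lfloor q^\alpha\rfloor+N}{N}+O(\ell\log q)\le(\alpha-\lambda+o(1))N\log q. \tag{4}$$

Let $G$ be an independent standard Gaussian vector, and let $Y_\gamma=\sqrt\gamma S+G$. Put $\mu_\gamma(y)=E[S\mid Y_\gamma=y]$ and $\operatorname{mmse}(\gamma)=E\|S-\mu_\gamma(Y_\gamma)\|^2$. The I-MMSE identity [12] states that $I(S;Y_{\gamma_0})=\frac12\int_0^{\gamma_0}\operatorname{mmse}(\gamma)\,d\gamma$. Hence
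$$\frac12\int_0^\infty\operatorname{mmse}(\gamma)\,d\gamma\le H(S). \tag{5}$$
Since $\operatorname{mmse}$ is nonincreasing, it is $O(N\log q)$ for $\gamma\ge1$.

Fix $0<b<\kappa-\lambda$.

*Claim.* Fix $t$, $s$ and $\gamma\ge1$, and write $x=x_t^s$ and $f=f^s_t$. With probability $1-o(1)$, uniformly in these choices,
$$\gamma\|x\|^2\le2b\log q\quad\Longrightarrow\quad\big|\langle S-x-\mu_\gamma(Y_\gamma),w_f\rangle\big|\le\frac1{\log q}. \tag{6}$$

*Proof of the claim.* Put $B=S-x$. For each $p$, insert $X^s_{t,p}$ at a uniform position among the decoys $\omega^s_{p,e}$. This gives lists $M$ and an event $\mathcal G$ as in Lemma 2. In $B$, the term $u(c_t)$ has cancelled, and $X^s_{t,p}$ enters in the same way as a decoy. Thus $B$ is a function of $M$ and of variables that are jointly independent of $(f,M)$.

For $y\in\mathbb R^n$, define
$$\Gamma(B,y)=\{f':|\langle B-\mu_\gamma(y),w_{f'}\rangle|>1/\log q\}$$
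if $\|B-\mu_\gamma(y)\|^2\le N\log^2q$, and let $\Gamma(B,y)=\emptyset$ otherwise. For every vector $v$ and every set $A$ of at most $q^\lambda\log^6q$ features, the isometry property gives
$$\sum_{f'\in A}\langle v,w_{f'}\rangle^2\le(1+o(1))\|v\|^2. \tag{7}$$
A subset of $\Gamma(B,y)$ of size $\lceil2N\log^4q\rceil$ would violate (7). So $|\Gamma(B,y)|\le q^{\lambda+o(1)}$. Conditioning on $G$ and on the variables independent of $(f,M)$, Lemma 2 yields
$$P\big(\mathcal G,\ f\in\Gamma(B,\sqrt\gamma B+G)\big)\le q^{\lambda-\kappa+o(1)}. \tag{8}$$

The actual observation is $Y_\gamma=\sqrt\gamma B+G+a$, with $a=\sqrt\gamma x$. For a fixed vector $a$, a Borel set $\mathcal B$ and $\tau>0$, we have
$$P(G+a\in\mathcal B)\le e^{-\tau^2/2}+e^{\|a\|^2/2+\tau\|a\|}\,P(G\in\mathcal B).$$
Indeed, the event $\langle G,a\rangle>\tau\|a\|$ has probability at most $e^{-\tau^2/2}$, and outside it the ratio of the two Gaussian densities at $G+a$ is at most the stated factor.

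Apply this conditionally on everything except $G$, with $\tau=(\log q)^{1/4}$. When $\|a\|^2\le2b\log q$, the factor is at most $q^{b+o(1)}$. Together with (8), this gives
$$P\big(\gamma\|x\|^2\le2b\log q,\ f\in\Gamma(B,Y_\gamma)\big)\le o(1)+q^{b+\lambda-\kappa+o(1)}=o(1).$$
Finally, $E\|B-\mu_\gamma(Y_\gamma)\|^2=O(N\log q)$. By Markov's inequality, the norm condition in the definition of $\Gamma(B,Y_\gamma)$ holds with probability $1-o(1)$. This proves the claim.

By (1) with $\mathcal A=\emptyset$, each value of $f^s$ has probability at most $q^{-\kappa+o(1)}=o(1/N)$. Hence each $f^s_t$ differs from all the other $NR-1$ features with probability $1-o(1)$.

Apply (7) to $v=S-\mu_\gamma(Y_\gamma)$ and to those $f^s_t$ that are not repeated and satisfy both sides of (6). Each contributes at least $\sigma\|x^s_t\|^2-o(1)$. Taking expectations, we obtain, uniformly in $\gamma\ge1$,
$$\operatorname{mmse}(\gamma)\ge N\sigma\sum_{s=1}^RE\Big[\|x^s\|^2\,1_{\gamma\|x^s\|^2\le2b\log q}\Big]-o(N).$$
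Integrate over $1\le\gamma\le C_1\log q$, with a constant $C_1$ so large that the indicators vanish beyond this range. Each expectation integrates to $2b\log q-O(1)$. By (5),
$$H(S)\ge(R\sigma b-o(1))N\log q .$$
Comparing with (4) and letting $b\uparrow\kappa-\lambda$ completes the proof. ∎

*Proof of Theorem 2.* Put $\lambda=\alpha-1$. If the theorem fails, there is a sequence of $(q^\lambda\log^6q,\,o(1))$-isometries and of codes for which the solved pairs not explained by the canonical $r$-labelling form a large event.

*Step 1: every admissible law can be aligned.* Pass to a law with exponents. Fix a head $j$, and apply Lemma 1 to the other $m-1$ heads. Each part satisfies $d(h_P)\le\lambda+|P|<|P|+1$, so it determines at most $|P|$ factors. Hence some factor $i=i(j)$ is determined by no part, and in particular by no head other than $j$. By Lemma 1(b), $\big((i,z_i),(h_P)_P\big)$ is $(\lambda,\kappa)$-spread for some $\kappa>\lambda$.

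Suppose that $h_j$ does not determine $i$ either. For an arbitrary fixed $R$, draw $c=h_j$, and then draw $R$ pairs independently from the conditional law given $c$. For every $\eta>0$, we have $P(c)\ge q^{-d(h_j)-\eta}$ with probability $1-o(1)$. On that event,
$$\max_aP(z_i=a\mid c)\le q^{d(h_j)-d(h_j,z_i)+\eta+o(1)},$$
which tends to zero if $\eta$ is small. So the $R$ features $f^s=(i,z_i^s)$ are distinct with probability $1-o(1)$.

Take $u=u_j$ and $v_P(h_P)=\sum_{j'\in P}u_{j'}(h_{j'})$. Then $x^s$ lies within $\varepsilon$ of $w(z^s)$. By the isometry property,
$$\langle x^s,w_{f^s}\rangle\ge1-\varepsilon-o(1),\qquad \sqrt m-1\le\|x^s\|\le\sqrt m+1 .$$
Lemma 5 applies with $\sigma=(1-\varepsilon)^2/(\sqrt m+1)^2$ and gives $R\sigma(\kappa-\lambda)\le1$. This is false for large $R$.

Hence $h_j$ determines $i(j)$, and no other head does. The map $j\mapsto i(j)$ is therefore a permutation, and (∗) applies.

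*Step 2: neurons cannot have $r+1$ meanings.* Take the $r+1$ coupled pairs of Lemma 3. Put $u=u_1$ and $f^s=f_s(c)$. For $j\ge2$, put
$$X_j^s=h_j^s,\qquad\Omega_j^s=[k],\qquad v_j^s(c')=u_j(c')-w_{\varphi_j^s(c')} .$$
By alignment, the value of $(f^s,X^s_{\mathcal A})$ fixes $1+|\mathcal A|$ coordinates of $z^s$. By admissibility, it has probability at most $q^{-1-|\mathcal A|+o(1)}$. Since $k/q^\lambda\le q$, condition (1) holds with $\kappa=1$.

The subtracted columns are those of the features of $z^s$ other than $f^s$, so $\|x^s-w_{f^s}\|\le\varepsilon$. Thus $\|x^s\|$ lies between positive constants. Also, $w_{f^s}$ lies within $\varepsilon$ of the line spanned by $x^s$, which gives
$$\frac{\langle x^s,w_{f^s}\rangle^2}{\|x^s\|^2}\ge\|w_{f^s}\|^2-\varepsilon^2\ge1-\varepsilon^2-o(1).$$
Lemma 5, with $R=r+1$ and $\sigma=1-\varepsilon^2$, now yields
$$(r+1)(1-\varepsilon^2)(2-\alpha)\le1 .$$
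This contradicts the hypothesis of the theorem. ∎
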